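# Learning drift, diffusion and Lévy measure from one population on a bounded window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the density of a single population, observed on a bounded window, determines a Lévy-driven SDE whose drift, diffusion matrix and Lévy measure are all unknown. The dimension is arbitrary and the coefficients are smooth, bounded and uniformly elliptic. The initial law is compactly supported and satisfies an excitation condition; in dimension one it suffices that it has no $C^\infty$ density. For isotropic jumps of size at most $R_0$, and a ball containing the initial population with margin $R_0$, we prove a dichotomy: the data determine the entire SDE, including its coefficients arbitrarily far from the window, if and only if the Lévy measure is nonzero. For an arbitrary symmetric Lévy measure, data on any open window determine the drift and diffusion there, and data on the whole space determine everything. The proofs continue the Fokker–Planck equation to complex times, where the jumps disappear from the high-frequency limit, and then enlarge the window one jump length at a time. For unpaired ensembles with $n$ samples released from point sources, we construct a joint estimator. It converges at rate $n^{-1/2+\epsilon}$ for a smooth Lévy density, and at the same rate for the drift and diffusion, locally uniformly on an open dense subset of the inner window.

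**Keywords:** inverse problem; Lévy measure; identifiability; nonlocal Fokker–Planck equation; unique continuation

## 1 Introduction

Let $X_t$ solve the SDE in $\mathbb R^d$
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t+dL_t,\qquad X_0\sim p_0,\tag{1.1}$$
where $B_t$ is a Brownian motion and $L_t$ is an independent symmetric Lévy process with triplet $(0,0,\nu)$. Put $a=\sigma\sigma^\top$. We ask whether the density $p_t$ of $X_t$, recorded only on an open window $\Omega$, determines the triple $\theta=(b,a,\nu)$.

Such data arise when a cloud of particles, organisms or cells is released once and then counted in a limited region. Individuals are not followed, and no component of the dynamics is known in advance.

Lévy measures are usually estimated from increments of a trajectory [2, 3]. The nonlocal Kramers–Moyal formulas [4] recover all three components, but they use transition densities from every starting point. Yang, Lu, Gao, Wei and Duan [1] instead use one density evolution on a bounded window. They take $d=1$, known $b$ and $\sigma$, and jumps bounded by $R_0$. Their regression for the Lévy density runs over the inner window $\Omega_{R_0}$, where the nonlocal term can be computed from the data. They name joint nonparametric recovery and higher dimensions as further directions. Both raise the question of whether the data determine the unknowns.

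Without jumps, Guan et al. [5] identify a gradient drift and a constant diffusivity from any nonstationary evolution. Nguyen and Malysheva [6] give rank conditions for general drifts with known diffusion. The closest result is that of Yu and Li [7]: each smooth elliptic pair $(b,a)$ is identified by a comeager set of initial densities, which depends on the pair. These works use data on the whole space. For non-Gaussian noise, Recke and Hansen [8] treat a linear drift.

Nonlocality is known to help in the fractional Calderón problem [9]. There a single measurement can suffice [10], the gauge of the drift disappears [11], and stable kernels can be recovered [12]. The basic tool is antilocality: if $u$ and $(-\Delta)^{\alpha/2}u$ vanish on an open set, then $u=0$ (see [13] for other Lévy operators). This fails for every operator with bounded jumps.

Our problem has two obstacles. First, particles jumping in from outside $\Omega$ put an unknown source into the equation on $\Omega$, and small jumps can approximate a diffusion. Second, for a diffusion, a change of variables outside $\Omega$ alters the coefficients without altering the data.

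We remove the first obstacle by continuing the data to the times $z=h^2+ihs$ with $h\to0$. The Fokker–Planck equation then becomes a semiclassical Schrödinger equation. The singularities of $p_0$ travel along geodesics, and every symmetric jump operator drops out of the limit. This gives $(b,a)$ on the whole window, including the layer $\Omega\setminus\Omega_{R_0}$. Once $\nu$ is identified, the jump term on that layer determines the density one jump length further out, and the argument can be repeated. This removes the second obstacle.

Several ingredients are classical: passing between heat and Schrödinger data [14], semiclassical measures and Egorov's theorem [15, 16], and the theorems of Titchmarsh–Lions and Holmgren [17]. Lemma 3.8 is a variant of the support theorems of John and Volchkov [18, 19]. Helin, Lassas and Oksanen [20] used a source with many singularities to make one wave measurement replace many.

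The paper makes three contributions.

- In the geometry of [1], and in every dimension, a bounded window determines $(b,a,\nu)$ on all of $\mathbb R^d$ exactly when jumps are present (Theorem 3.1).
- For any unknown symmetric Lévy measure, with no restriction on tails, activity or regularity, any open window determines $(b,a)$ on that window (Theorem 3.2). For stable noise, an arbitrarily small window determines everything (Corollary 3.3). One explicit initial density works for all triples at once (Proposition 2.4).
- A minimum-distance estimator recovers the three components jointly from sample ensembles at a nearly parametric rate (Theorem 4.1).

Section 2 introduces the complex-time evolution and the excitation condition. Section 3 proves identifiability, Section 4 treats estimation, and Section 5 concludes. The supporting results are proved in Appendix A.

**Preliminaries and notations.** A Lévy measure on $\mathbb R^d\setminus\{0\}$ satisfies $\int\min(1,|y|^2)\,\nu(dy)<\infty$. It is *isotropic* if it is invariant under orthogonal maps; for $d=1$ this means symmetric. The $L^2$ pairing $\langle\cdot,\cdot\rangle$ is linear in its first argument.

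| Symbol | Meaning |
|---|---|
| $B_\ell$ | open ball of radius $\ell$ about the origin |
| $\Omega_{R_0}$ | $\{x:\ x+\overline B_{R_0}\subset\Omega\}$ |
| $C_b^\infty$ | smooth functions that are bounded together with each derivative |
| $H^r$, $H^\infty$ | Sobolev spaces on $\mathbb R^d$ and their intersection |
| $\tilde p,\tilde{\mathcal P},\dots$ | objects attached to a second triple $\tilde\theta$ |

## 2 Complex-time evolution and excitation

### 2.1 The Fokker–Planck semigroup

**Assumption H1.** The coefficients $b$ and $a$ belong to $C_b^\infty$, $a\ge a_0I$ for some $a_0>0$, and $\nu$ is a symmetric Lévy measure, possibly zero. The probability measure $p_0$ has compact support.

Let $\Theta$ be the set of all such triples. The Fokker–Planck equation is $\partial_tp=\mathcal Pp$ with $\mathcal P=\mathcal A+\mathcal J$, where
$$\mathcal Au=\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}u)-\nabla\cdot(bu),\qquad \mathcal Ju(x)=\tfrac12\int[u(x+y)+u(x-y)-2u(x)]\,\nu(dy).\tag{2.1}$$
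We also write
$$\mathcal Au=\mathcal Su-\nabla\cdot(vu),\qquad \mathcal S=\tfrac12\nabla\cdot a\nabla,\qquad v=b-\tfrac12\operatorname{div}a.\tag{2.2}$$
The operator $\mathcal J$ is the Fourier multiplier $-\psi$, where $\psi(\xi)=\int(1-\cos\xi\cdot y)\,\nu(dy)\ge0$ is $o(|\xi|^2)$ at infinity. The generator of (1.1) is $\mathcal L=\mathcal P^*$.

**Lemma 2.1.** *For every integer $r$, the operator $\mathcal P$ generates a semigroup on $H^r$ that is holomorphic in $\operatorname{Re}z>0$, and*
$$\|e^{z\mathcal P}\|_{H^r\to H^r}\le e^{C|z|^2/\operatorname{Re}z},\qquad \|e^{t\mathcal P}\|_{H^r\to H^{r+1}}\le Ct^{-1/2}e^{Ct}\quad(t>0).\tag{2.3}$$
*Here $C$ depends only on $d,r,a_0$ and the $C_b^\infty$ bounds of $a,b$. The function $p_z=e^{z\mathcal P}p_0$ is holomorphic with values in $H^\infty$, and $p_t$ is the density of $X_t$.*

Fix a set $\mathcal T$ of observation times with an accumulation point in $(0,\infty)$. Any time interval will do.

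**Definition 2.2.** Two triples $\theta,\tilde\theta\in\Theta$ *give the same data on* $\Omega$ if their evolutions from $p_0$ satisfy $p_t=\tilde p_t$ on $\Omega$ for all $t\in\mathcal T$. The triple $\theta$ is *identifiable* if no other element of $\Theta$ gives the same data.

By the identity theorem, triples with the same data satisfy
$$p_z=\tilde p_z\quad\text{and}\quad\mathcal Pp_z=\tilde{\mathcal P}\tilde p_z\qquad\text{on }\Omega,\quad\operatorname{Re}z>0.\tag{2.4}$$
Letting $z\downarrow0$ gives (2.4) at $z=0$ in the sense of distributions. The same limit shows that an initial law supported in $\Omega$ is determined by the data, so in that case it need not be known.

### 2.2 High-frequency profiles of the initial law

Set $\mathsf X=\mathbb R^d\times(\mathbb R^d\setminus\{0\})$. For $q\in C_c^\infty(\mathsf X)$ and $0<h\le1$, define
$$q^wu(x)=\frac1{(2\pi h)^d}\iint e^{i(x-y)\cdot\xi/h}\,q\Big(\frac{x+y}2,\xi\Big)u(y)\,dy\,d\xi,\qquad W_h(u;q)=\langle q^wu,u\rangle.$$
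The number $W_h(u;q)$ is real when $q$ is real. We measure the size of $u$ near frequency $1/h$ by
$$\|u\|_{h,m}=\inf\{h^m\|u_1\|_{H^m}+h^{-m}\|u_2\|_{H^{-m}}:\ u=u_1+u_2\}.$$

**Definition 2.3.** A Radon measure $\mu$ on $\mathsf X$ is a *profile* of $p_0$ if there are an integer $m>d/2$, a sequence $h\to0$ and numbers $\kappa=\kappa(h)>0$ such that, along this sequence,
$$\|p_0\|_{h,m}=O(\kappa),\qquad \kappa^{-2}W_h(p_0;q)\to\int q\,d\mu\quad\text{for all }q\in C_c^\infty(\mathsf X).$$

Let $\mathcal H(x,\xi)=\frac12\xi\cdot a(x)\xi$ and $\{\mathcal H,q\}=\partial_\xi\mathcal H\cdot\partial_xq-\partial_x\mathcal H\cdot\partial_\xi q$. The Hamiltonian flow $\Phi_s$ of $\mathcal H$ is the geodesic flow of the complete metric $a^{-1}$.

Let $\Gamma$ be the closure in $\mathsf X$ of the set of points $\Phi_s(x,\lambda\xi)$, where $s\in\mathbb R$, $\lambda>0$, and $(x,\xi)$ lies in the support of some profile. Write $\Gamma_x=\{\xi:(x,\xi)\in\Gamma\}$. Like the exploration measure of [1], the set $\Gamma$ records what the population probes.

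**Assumption H2 (Excitation).** For all $x$ in a dense subset of $\mathbb R^d$, no nonzero quadratic form vanishes on $\Gamma_x$.

This condition involves only $p_0$ and the true diffusion matrix.

**Proposition 2.4.** *Under H1, Assumption H2 holds in each of the following cases.*

(a) *$d=1$ and $p_0$ does not have a $C^\infty$ density on $\mathbb R$. Examples are a point mass and a uniform law.*

(b) *$d=2$ and $p_0$ has at least five atoms.*

(c) *$p_0$ has atoms at $x_1,\dots,x_J$, where $J=d(d+1)/2$ and $(x_1,\dots,x_J)$ lies outside a Lebesgue null set that depends only on $a$.*

(d) *$p_0$ has the $C^k$ density*
$$c\,\chi(x)\Big(1+\epsilon\sum_{j\ge2}(j!)^{-k-1}\cos(j!\,\omega_j\cdot x)\Big).$$
*Here $\chi\in C_c^\infty$ is any probability density, $k\ge0$ is an integer, $0<\epsilon\le1$, $c$ is the normalizing constant, and the unit vectors $\omega_j$ have every unit vector as a subsequential limit.*

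In cases (a), (b) and (d), the same initial law works for every triple in $\Theta$.

## 3 Identifiability of the drift, diffusion and Lévy measure

### 3.1 Main results

The next assumption extends the observation geometry of [1] to $d$ dimensions.

**Assumption H3 (Bounded window).** The window is $\Omega=B_\ell$, the measure $\nu$ is isotropic and supported in $\overline B_{R_0}$, and $\operatorname{supp}p_0\subset\Omega_{R_0}=B_{\ell-R_0}$.

**Theorem 3.1.** *Under Assumptions H1–H3, the triple $\theta=(b,a,\nu)$ is identifiable if and only if $\nu\ne0$.*

*Thus, if $\nu\neq0$ and $\tilde\theta\in\Theta$ gives the same data on $B_\ell$, then $\tilde\nu=\nu$, and $\tilde b=b$ and $\tilde a=a$ on all of $\mathbb R^d$.*

The competing measure $\tilde\nu$ need not be isotropic or have bounded support. The true jumps may be arbitrarily short and rare, and no analyticity is assumed.

The proof rests on a local theorem, in which the jumps may be longer than the window and the window need not meet the support of $p_0$.

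**Theorem 3.2.** *Assume H1 and H2, and let $\Omega$ be any open set. If $\tilde\theta\in\Theta$ gives the same data as $\theta$ on $\Omega$, then $\tilde b=b$ and $\tilde a=a$ on $\Omega$. If $\Omega=\mathbb R^d$, then $\tilde\theta=\theta$.*

**Corollary 3.3 (Stable noise).** *Assume H1 and H2. Let $\nu=c|y|^{-d-\alpha}dy$ and $\tilde\nu=\tilde c|y|^{-d-\tilde\alpha}dy$, with $c,\tilde c>0$ and $\alpha,\tilde\alpha\in(0,2)$. If $\theta$ and $\tilde\theta$ give the same data on an open set not contained in the convex hull of $\operatorname{supp}p_0$, then $\tilde\theta=\theta$.*

**Remark 3.4 (On the hypotheses).** For $d\ge2$, Assumption H2 cannot be dropped. Take $b=0$, $a=I$, an isotropic $\nu$, and a law $p_0$ invariant under rotations of the first two coordinates. Then $p_t$ has the same invariance. Hence $\nabla\cdot(\tilde bp_t)=0$ for $\tilde b(x)=\eta(|x|)(-x_2,x_1,0,\dots,0)$ with $\eta\in C_c^\infty(0,\infty)$, and this drift is invisible.

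Some lower bound on the window is also needed in Theorem 3.1. Let $d=1$ and $\nu=\delta_{R_0}+\delta_{-R_0}$, and let $\Omega\supset\operatorname{supp}p_0$ be an interval shorter than $R_0$. Choose a diffeomorphism $F$ with $F(x+R_0)=F(x)+R_0$ that is the identity on $\Omega$ and has a fixed point where $F'=2$. Then $F(X_t)$ has the same jumps and data as $X_t$, but a different diffusion coefficient.

### 3.2 Key lemmas and proof of the main theorems

We use four lemmas, proved in Appendix A.2. The first gives two identities whose main terms do not involve $\nu$.

**Lemma 3.5 (Removal of the jumps).** *Let $\theta\in\Theta$, let $m\ge1$ be an integer, and let $q\in C_c^\infty(\mathsf X)$ be real. As $h\to0$,*
$$h^2\operatorname{Re}\langle q^w\mathcal Pu,u\rangle=-W_h(u;\mathcal Hq)+o(1)\|u\|_{h,m}^2,\tag{3.1}$$
$$h\operatorname{Im}\langle q^w\mathcal Pu,u\rangle=-W_h\big(u;\tfrac12\{\mathcal H,q\}+(v\cdot\xi)q\big)+o(1)\|u\|_{h,m}^2.\tag{3.2}$$
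*The errors are uniform for $u\in H^\infty$ and for $q$ in bounded subsets of $C_c^\infty(\mathsf X)$.*

*Moreover, let $\chi\in C_c^\infty(\mathbb R^d)$ be real and equal to $1$ near the $x$-projection of $\operatorname{supp}q$. Replacing $q^w$ by $\chi q^w\chi$ changes $\langle q^wu,u\rangle$ and $\langle q^w\mathcal Pu,u\rangle$ by $O(h^\infty)\|u\|_{h,m}^2$.*

**Lemma 3.6 (Transport).** *Let $\mu$ be a profile with associated $m,h,\kappa$. Fix $s\in\mathbb R$ and put $z=h^2+ihs$. For every $\theta\in\Theta$,*
$$\|p_z\|_{h,m}=O(\kappa),\qquad \kappa^{-2}W_h(p_z;q)\to\int g_s\,(q\circ\Phi_s)\,d\mu\quad\text{for all }q\in C_c^\infty(\mathsf X),\tag{3.3}$$
*where $g_s$ is a smooth positive function on $\mathsf X$.*

*Suppose also that H2 holds. Let $F(x,\xi)$ be a homogeneous polynomial in $\xi$ of degree at most two, with smooth real coefficients on an open set $U$. If $W_h(p_z;Fq)=o(\kappa^2)$ for every profile, every $s$ and every real $q$ supported over $U$, then $F=0$.*

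**Lemma 3.7 (The Lévy measure).** *Assume H1, $\operatorname{supp}\nu\subset\overline B_{R_0}$ and $\operatorname{supp}p_0\subset\Omega_{R_0}$. If $\tilde\theta\in\Theta$ gives the same data on $\Omega$, then $\tilde\nu=\nu$.*

**Lemma 3.8 (Growth of the window).** *Let $\nu\ne0$ be isotropic, and let $R=\sup\{|y|:y\in\operatorname{supp}\nu\}<\ell$. If $w\in H^\infty$ and $w=\mathcal Jw=0$ on $B_\ell$, then $w=0$ on $B_{\ell+R}$.*

**Proof of Theorem 3.2.** Fix a profile and $s\in\mathbb R$, and put $z=h^2+ihs$. By Lemma 3.6, both $\|p_z\|_{h,m}$ and $\|\tilde p_z\|_{h,m}$ are $O(\kappa)$.

Let $q$ be real and supported over $\Omega$, and take the cutoff of Lemma 3.5 in $C_c^\infty(\Omega)$. Then (2.4) gives
$$W_h(p_z;q)=W_h(\tilde p_z;q)+o(\kappa^2),\qquad \langle q^w\mathcal Pp_z,p_z\rangle=\langle q^w\tilde{\mathcal P}\tilde p_z,\tilde p_z\rangle+o(\kappa^2).\tag{3.4}$$
Apply (3.1) to both sides of the second relation, and use the first with $\tilde{\mathcal H}q$ in place of $q$. We obtain
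$$W_h\big(p_z;(\mathcal H-\tilde{\mathcal H})q\big)=o(\kappa^2).$$
By Lemma 3.6, $a=\tilde a$ on $\Omega$.

It follows that $\{\mathcal H,q\}=\{\tilde{\mathcal H},q\}$. So (3.2) and (3.4) give
$$W_h\big(p_z;((v-\tilde v)\cdot\xi)\,q\big)=o(\kappa^2).$$
Hence $v=\tilde v$ on $\Omega$, and $b=\tilde b$ there by (2.2).

If $\Omega=\mathbb R^d$, then $\mathcal A=\tilde{\mathcal A}$, and (2.4) at $z=0$ becomes $(\psi-\tilde\psi)\widehat{p_0}=0$. The function $\widehat{p_0}$ is real-analytic and not identically zero. Therefore $\psi=\tilde\psi$, and $\nu=\tilde\nu$ by uniqueness in the Lévy–Khintchine formula. ∎

**Proof of Theorem 3.1.** Let $\nu\ne0$ and let $\tilde\theta$ give the same data. Lemma 3.7 gives $\tilde\nu=\nu$. The radius $R$ of Lemma 3.8 satisfies $0<R\le R_0<\ell$.

Suppose the triples give the same data on $B_{\ell'}$ for some $\ell'\ge\ell$. By Theorem 3.2, $\mathcal A=\tilde{\mathcal A}$ on $B_{\ell'}$. Since $\mathcal A$ is local, (2.4) shows that $w_t=p_t-\tilde p_t$ satisfies
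$$w_t=\mathcal Jw_t=0\quad\text{on }B_{\ell'}\qquad(t>0).$$
By Lemma 3.8, the triples give the same data on $B_{\ell'+R}$. By induction they give the same data on $\mathbb R^d$, and Theorem 3.2 yields $\tilde\theta=\theta$.

Now let $\nu=0$. Choose a diffeomorphism $F$ that is the identity outside a compact set disjoint from $\overline\Omega$ and has a fixed point $x^*$ with $DF(x^*)=2I$. By Itô's formula, $F(X_t)$ is a diffusion with coefficients
$$\tilde b=(\mathcal LF)\circ F^{-1},\qquad \tilde a=(DF\,a\,DF^\top)\circ F^{-1},$$
which satisfy H1. It has initial law $p_0$ and the same density as $X_t$ on $\Omega$. But $\tilde a(x^*)=4a(x^*)$. ∎

**Proof of Corollary 3.3.** Outside the convex hull of $\operatorname{supp}p_0$,
$$(\mathcal P-\tilde{\mathcal P})p_0(x)=\int\big(c|x-y|^{-d-\alpha}-\tilde c|x-y|^{-d-\tilde\alpha}\big)\,p_0(dy).$$
This function is real-analytic and, by (2.4), vanishes on a nonempty open set. It therefore vanishes on an unbounded component. Letting $|x|\to\infty$ there gives $\alpha=\tilde\alpha$ and $c=\tilde c$.

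By Theorem 3.2 and (2.4), both $w_t=p_t-\tilde p_t$ and $(-\Delta)^{\alpha/2}w_t$ vanish on the window. An element of any $H^r$ with this property is zero [9, Theorem 1.2]. Now apply Theorem 3.2 with $\Omega=\mathbb R^d$. ∎

## 4 Joint estimation from a sequence of ensembles

Fix $\Omega=B_\ell$, $T>0$, $a_0>0$ and constants $L_k$. Let $\Theta_*\subset\Theta$ consist of the triples with
$$a\ge a_0I,\qquad \nu=\phi(|y|)\mathbf 1_{\{|y|\le R_0\}}dy,\qquad \|b\|_{C^k}+\|a\|_{C^k}+\|\phi\|_{C^k[0,R_0]}\le L_k\quad(k\ge0).$$
Both truncated Lévy densities tested in [1] are of this form.

**Assumption H4 (Point sources).** The true triple lies in $\Theta_*$. The law $p_0$ is known, is supported on finitely many points of $\Omega_{R_0}$, and satisfies H2.

For $d=1$, one point suffices.

At each time $t_i=iT/N$, $1\le i\le N$, we draw $M$ samples $X_i^j\sim p_{t_i}$. All $n=NM$ samples are independent, and only those in $\Omega$ are recorded.

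Put $D=(0,T)\times\Omega$, and let $\|\cdot\|_{-r}$ be the norm of the dual of $H_0^r(D)$. Fix an integer $r_0>(d+1)/2$, so that $H_0^{r_0}(D)$ is an RKHS. Consider the following measures, restricted to $D$:
$$\widehat P=\frac Tn\sum_{i,j}\delta_{(t_i,X_i^j)},\qquad P_\theta=\frac TN\sum_i\delta_{t_i}\otimes p^\theta_{t_i}.$$
Let $\hat\theta$ minimize $\|\widehat P-P_{\theta'}\|_{-r_0}$ over $\theta'\in\Theta_*$ up to an error $n^{-1/2}$. By separability, it can be chosen measurably from a countable subset.

The accuracy of $\hat b$ and $\hat a$ is governed by the normal matrix
$$\mathbf G(x)=\Big(\int_{T/2}^T\partial^\beta p_t(x)\,\partial^\gamma p_t(x)\,dt\Big)_{|\beta|,|\gamma|\le2},\qquad \mathcal O=\{x\in\Omega_{R_0}:\det\mathbf G(x)\ne0\}.$$
Invertibility of $\mathbf G(x)$ is the non-degeneracy condition of Yu and Li [7].

**Theorem 4.1.** *Under Assumption H4, the set $\mathcal O$ is open and dense in $\Omega_{R_0}$. For every compact $K\subset\mathcal O$, every $\epsilon\in(0,1)$ and every integer $k\ge1$, there is a constant $C$, independent of $N$ and $M$, such that*
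$$\mathbb E\Big[\|\hat\phi-\phi\|_{L^\infty(0,R_0)}+\|\hat b-b\|_{C(K)}+\|\hat a-a\|_{C(K)}\Big]\le C\big(n^{-1/2}+N^{-k}\big)^{1-\epsilon}.$$
*If $\phi\not\equiv0$, then $\hat b\to b$ and $\hat a\to a$ in probability as $N\to\infty$, uniformly on every compact subset of $\mathbb R^d$.*

If $N\ge n^c$ for some $c>0$, the rate is therefore $n^{-1/2+\epsilon}$ for every $\epsilon>0$. The theorem follows from a stability estimate, proved in Appendix A.4.

**Lemma 4.2 (Stability).** *Under H4, the set $\mathcal O$ is open and dense in $\Omega_{R_0}$. For every compact $K\subset\mathcal O$, every $\epsilon\in(0,1)$ and every integer $r\ge r_0$, there is $C$ such that for all $\tilde\theta\in\Theta_*$,*
$$\|\tilde\phi-\phi\|_{L^\infty(0,R_0)}+\|\tilde b-b\|_{C(K)}+\|\tilde a-a\|_{C(K)}\le C\|\tilde p-p\|_{-r}^{1-\epsilon}.$$

**Proof of Theorem 4.1.** Point masses are uniformly bounded in $\|\cdot\|_{-r_0}$. By independence, $\mathbb E\|\widehat P-P_\theta\|_{-r_0}^2\le C/n$. The definition of $\hat\theta$ then gives $\mathbb E\|P_{\hat\theta}-P_\theta\|_{-r_0}\le Cn^{-1/2}$.

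For $F\in C_c^\infty(D)$, the function $g(t)=\mathbb EF(t,X_t)$ lies in $C_c^\infty(0,T)$. Its $k$-th derivative is $\mathbb E(\partial_t+\mathcal L)^kF(t,X_t)$, which is bounded by $C\|F\|_{C^{2k}}$ uniformly on $\Theta_*$. The Euler–Maclaurin formula gives
$$\|P_{\theta'}-p^{\theta'}\|_{-r}\le CN^{-k}\qquad\text{for all }\theta'\in\Theta_*,\quad r=r_0+2k.$$
Hence $\mathbb E\|p^{\hat\theta}-p^\theta\|_{-r}\le C(n^{-1/2}+N^{-k})$. Lemma 4.2 and Jensen's inequality give the rate.

For the last assertion, give $\Theta_*$ the topology of locally uniform convergence of $b,a,\phi$ and all their derivatives. It is compact and metrizable. If $\theta_j\to\theta'$ and $f\in C_c^\infty$, Duhamel's formula gives
$$\langle p_t^{\theta_j}-p_t^{\theta'},f\rangle=\int_0^t\big\langle p_\tau^{\theta_j},(\mathcal L_j-\mathcal L')e^{(t-\tau)\mathcal L'}f\big\rangle\,d\tau\to0.$$
Indeed, $e^{(t-\tau)\mathcal L'}f$ and its derivatives vanish at infinity, so the integrand tends to zero boundedly.

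Now suppose $\|p^{\theta_j}-p^\theta\|_{-r}\to0$. Every limit point of $(\theta_j)$ then gives the same data as $\theta$, and so equals $\theta$ by Theorem 3.1. Thus $\theta_j\to\theta$. Since $\|p^{\hat\theta}-p^\theta\|_{-r}\to0$ in probability, the assertion follows. ∎

## 5 Conclusion

One suitably excited population determines the drift, the diffusion matrix and the Lévy measure together, in every dimension. With bounded isotropic jumps, a bounded window suffices exactly when jumps are present. The proof reaches the exterior through the layer $\Omega\setminus\Omega_{R_0}$, where a regression cannot be formed.

Some questions remain open. We assumed a bounded drift, which covers the example $\sin x$ of [1] but not its linear example. We do not know whether Theorem 3.1 holds for every smooth compactly supported initial density when $d=1$, or for all anisotropic jumps whose support spans $\mathbb R^d$. Outside $\mathcal O$ we have proved consistency but no rate.

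## A Appendix: technical results and proofs

### A.1 Proof of the semigroup lemma

**Proof of Lemma 2.1.** Let $\Lambda=(1-\Delta)^{1/2}$. Since $\mathcal J$ commutes with $\Lambda$,
$$\Lambda^r\mathcal P\Lambda^{-r}=\mathcal S+\mathcal J+E,$$
where $E:H^1\to L^2$ is bounded. The operator $\mathcal S$ is self-adjoint and nonpositive with domain $H^2$. The perturbation $\mathcal J+E$ has relative bound zero because $\psi=o(|\xi|^2)$. Such a perturbation preserves holomorphy of the semigroup in the open right half-plane [21, Theorem IX.2.4].

The semigroups for different $r$ agree because their resolvents do. The domain of $\mathcal P^k$ is $H^{r+2k}$, and $p_0\in H^r$ for $r<-d/2$. Hence $p_z$ is holomorphic with values in $H^\infty$.

For $u\in H^2$, the number $\langle(\mathcal S+\mathcal J)u,u\rangle$ is real and at most $-\frac{a_0}2\|\nabla u\|^2$. Therefore
$$\begin{aligned}\operatorname{Re}\big(z\langle(\mathcal S+\mathcal J+E)u,u\rangle\big)&\le-\tfrac{a_0}2\operatorname{Re}z\,\|\nabla u\|^2+C|z|\,\|u\|_{H^1}\|u\|\\&\le-\tfrac{a_0}4\operatorname{Re}z\,\|u\|_{H^1}^2+C\frac{|z|^2}{\operatorname{Re}z}\|u\|^2.\end{aligned}$$
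Gronwall's inequality along the segment from $0$ to $z$ gives the first bound in (2.3). For real times it also gives
$$\int_0^t\|e^{\tau\mathcal P}u\|_{H^{r+1}}^2\,d\tau\le Ce^{Ct}\|u\|_{H^r}^2.$$
Combined with the first bound on $H^{r+1}$, this proves the second.

The same arguments apply to $\mathcal L$. For $f\in C_c^\infty$, Itô's formula for $(e^{(t-\tau)\mathcal L}f)(X_\tau)$ then gives $\mathbb Ef(X_t)=\int e^{t\mathcal L}f\,dp_0=\int fp_t\,dx$. ∎

### A.2 Proofs of the four key lemmas

Write $T_h=O_*(\delta)$ if $\|T_h\|_{H^r\to H^{r'}}\le C_{r,r'}\,\delta\,h^{r-r'}$ for all integers $r,r'$. Splitting $u=u_1+u_2$ and taking $r,r'\in\{\pm m\}$ shows that
$$T_h=O_*(\delta)\quad\Longrightarrow\quad|\langle T_hu,u\rangle|\le C\delta\|u\|_{h,m}^2.\tag{A.1}$$

We use the Weyl calculus [16, Chapter 4]. Let $\chi$ be as in Lemma 3.5. Let $\mathcal D$ be a differential operator of order $j$ with $C_b^\infty$ coefficients and principal symbol $d_j$, obtained by replacing $\partial$ with $i\xi$. Uniformly for $q$ in bounded subsets of $C_c^\infty(\mathsf X)$,
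$$\begin{gathered}q^w=O_*(1),\qquad q^w=\chi q^w\chi+O_*(h^\infty),\\ h^jq^w\mathcal D=(d_jq)^w+O_*(h),\qquad h[q^w,\mathcal S]=-i\{\mathcal H,q\}^w+O_*(h).\end{gathered}\tag{A.2}$$

To pass from the usual $L^2$ bounds to $O_*$, take $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ equal to $1$ near the $\xi$-projection of $\operatorname{supp}q$. Each term of a composition expansion is supported in $\operatorname{supp}q$. It can therefore be placed between two multipliers $\zeta(-ih\nabla)$ at a cost $O(h^\infty)$. The remainder after $k$ terms is $h^k$ times the quantization of a bounded family of Schwartz symbols, which is negligible for large $k$.

**Proof of Lemma 3.5.** Let $\tau_yu=u(\cdot+y)$. Then
$$\mathcal J=-\tfrac12\int(\tau_y-1)(\tau_{-y}-1)\,\nu(dy).$$
The operator $\tau_y-1$ has norm at most $2$ on $H^r$, and at most $|y|$ from $H^{r+1}$ to $H^r$. Multiplying by it on either side thus multiplies an $O_*$ bound by $\min(1,|y|/h)$. Also
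$$[\tau_y,q^w]=\big(q(\cdot+y,\cdot)-q\big)^w\tau_y=O_*(\min(1,|y|)).$$
For $|y|\le1$ this follows from (A.2). For $|y|>1$ it follows because $\tau_y$ is an isometry of each $H^r$.

Now use
$$[(\tau_y-1)(\tau_{-y}-1),q^w]=(\tau_y-1)[\tau_{-y},q^w]+[\tau_y,q^w](\tau_{-y}-1)$$
and integrate in $y$. We obtain
$$h^2q^w\mathcal J=O_*(\vartheta(h)),\quad h[q^w,\mathcal J]=O_*(\vartheta(h)),\quad \vartheta(h)=\int\min(1,|y|)\min(h,|y|)\,\nu(dy).\tag{A.3}$$
The integrand is at most $\min(1,|y|^2)$, so $\vartheta(h)\to0$ by dominated convergence.

By (A.2) and (A.3), $h^2q^w\mathcal P=-(\mathcal Hq)^w+O_*(h+\vartheta(h))$. With (A.1), this proves (3.1).

Since $q^w$ and $\mathcal S+\mathcal J$ are symmetric operators,
$$h\operatorname{Im}\langle q^w\mathcal Pu,u\rangle=\frac1{2i}\big\langle h[q^w,\mathcal S+\mathcal J]u,u\big\rangle-\operatorname{Im}\big\langle hq^w\nabla\cdot(vu),u\big\rangle.$$
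Now (3.2) follows from (A.1)–(A.3).

The last assertion follows from (A.1), (A.2) and the boundedness of $\mathcal P:H^{r+2}\to H^r$. ∎

**Proof of Lemma 3.6.** For $0<\tau\le1$ we have $|\tau z|^2/\operatorname{Re}(\tau z)\le1+s^2$. Lemma 2.1 with $r=\pm m$ gives $\|p_{\tau z}\|_{h,m}=O(\kappa)$, uniformly in $\tau$.

We may assume that $q$ is real. Let $q_\tau$ solve
$$\partial_\tau q_\tau+s\{\mathcal H,q_\tau\}=(2\mathcal H-2s\,v\cdot\xi)q_\tau,\qquad q_1=q.$$
By the method of characteristics, $(q_\tau)_{0\le\tau\le1}$ is bounded in $C_c^\infty(\mathsf X)$, and
$$q_0=g_s\,(q\circ\Phi_s),\qquad g_s=\exp\int_0^1(2s\,v\cdot\xi-2\mathcal H)\circ\Phi_{s\tau}\,d\tau.$$
With $u=p_{\tau z}$, Lemma 3.5 gives, uniformly in $\tau$,
$$\begin{aligned}\frac d{d\tau}W_h(u;q_\tau)&=W_h(u;\partial_\tau q_\tau)+2h^2\operatorname{Re}\langle q_\tau^w\mathcal Pu,u\rangle-2hs\operatorname{Im}\langle q_\tau^w\mathcal Pu,u\rangle\\&=W_h\big(u;\partial_\tau q_\tau-2\mathcal Hq_\tau+s\{\mathcal H,q_\tau\}+2s(v\cdot\xi)q_\tau\big)+o(\kappa^2)=o(\kappa^2).\end{aligned}$$
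As $\tau\downarrow0$, $p_{\tau z}\to p_0$ in $H^{-m}$. Integration gives $W_h(p_z;q)=W_h(p_0;q_0)+o(\kappa^2)$, which proves (3.3).

For the second assertion, (3.3) and $g_s>0$ show that $F$ vanishes on $\Phi_s(\operatorname{supp}\mu)$ over $U$, for all $\mu$ and $s$. The point $\Phi_s(x,\lambda\xi)$ is obtained from $\Phi_{\lambda s}(x,\xi)$ by multiplying the covector by $\lambda$. By homogeneity and continuity, $F(x,\cdot)$ vanishes on $\Gamma_x$ for all $x\in U$.

If $F$ has degree $j$, apply H2 to the quadratic form $\xi_1^{2-j}F(x,\xi)$. The coefficients of $F$ vanish on a dense subset of $U$, hence on $U$. ∎

We next use the theorem of supports [17, Theorem 4.3.3]. For nonzero compactly supported distributions, the convex hull of $\operatorname{supp}(u_1*u_2)$ is the sum of the convex hulls of the two supports. On the line, truncation shows that the infima of the supports also add when the second support is only bounded below.

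**Proof of Lemma 3.7.** Let $S=\operatorname{supp}p_0$. Choose $f\in C_c^\infty(\Omega)$ with $0\le f\le1$ and $f=1$ near $S+\overline B_{R_0}$. By (2.4) at $z=0$,
$$0=\langle\mathcal Pp_0,f\rangle=\langle\tilde{\mathcal P}p_0,f\rangle=\iint\big(f(x+y)-1\big)\,\tilde\nu(dy)\,p_0(dx).$$
Hence $f=1$ on $S+\operatorname{supp}\tilde\nu$. So $\tilde\nu$ has bounded support, and both $\mathcal Pp_0$ and $\tilde{\mathcal P}p_0$ are supported in $\Omega$. They are therefore equal on $\mathbb R^d$.

It follows that $(\mathcal J-\tilde{\mathcal J})p_0=(\tilde{\mathcal A}-\mathcal A)p_0$ is supported in $S$. The operator $\mathcal J-\tilde{\mathcal J}$ is convolution with a compactly supported distribution that equals $\nu-\tilde\nu$ away from the origin. By the theorem of supports, this distribution is supported in $\{0\}$. ∎

**Proof of Lemma 3.8.** Let $V(s,\cdot)=\cos(s\sqrt{-\Delta})w$. This is a smooth solution of the Euclidean wave equation, even in $s$. The function $\mathcal JV$ solves the same equation with data $(\mathcal Jw,0)$. By finite speed of propagation,
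$$V=\mathcal JV=0\qquad\text{for }|s|+|x|<\ell.\tag{A.4}$$

*Step 1: reduction to one variable.* Define a distribution on $\mathbb R$ by
$$\mathsf k(f)=\tfrac12\int[f(y_1)+f(-y_1)-2f(0)]\,\nu(dy).$$
Away from $0$ it is the first marginal of $\nu$. By isotropy, the convex hull of its support is $[-R,R]$, and $\psi(\xi)=\int(1-\cos(|\xi|y_1))\,\nu(dy)$. Taking the Fourier transform in $x$ gives
$$\mathcal JV(s,x)=\big(\mathsf k*V(\cdot,x)\big)(s).$$

*Step 2: a gain of $R$ in time.* Fix $|x|<\ell-R$ and put $\ell_x=\ell-|x|>R$. By (A.4), $V(\cdot,x)=f_++f_-$, where $f_+$ is supported in $[\ell_x,\infty)$ and $f_-(s)=f_+(-s)$.

The functions $\mathsf k*f_+$ and $\mathsf k*f_-$ are supported in $(0,\infty)$ and $(-\infty,0)$, respectively. So (A.4) forces $\mathsf k*f_+=0$ on $(-\infty,\ell_x)$. By the theorem of supports, $f_+=0$ on $(-\infty,\ell_x+R)$. Thus $V$ vanishes on
$$Y_1=Y_2\cap\{|x|<\ell-R\},\qquad\text{where }Y_2=\{|s|+|x|<\ell+R\}.$$

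*Step 3: return to space.* We use Holmgren's theorem in the form [17, Theorem 8.6.8]. Let $Y_1\subset Y_2$ be open convex sets such that every characteristic hyperplane meeting $Y_2$ also meets $Y_1$. Then a solution of the constant-coefficient equation in $Y_2$ that vanishes on $Y_1$ vanishes on $Y_2$.

Here the characteristic hyperplanes are $\{s+\omega\cdot x=c\}$ with $|\omega|=1$. If one meets $Y_2$, then $|c|<\ell+R$, and it contains $(c,0)\in Y_1$. Hence $V=0$ on $Y_2$. Setting $s=0$ finishes the proof. ∎

### A.3 Proof of the excitation criteria

**Proof of Proposition 2.4.** *Case (a).* Let $e_j$, $j\ge0$, be the $L^2$ norm of the part of $p_0$ with frequencies $2^j\le(1+\xi^2)^{1/2}<2^{j+1}$. Then $e_j\le C2^{j/2}$. Since $p_0\notin H^\infty$, there is an integer $r\ge1$ with $\sup_j2^{rj}e_j=\infty$.

We select scales by the method of Pólya peaks. For each $k$, let $j=j(k)$ maximize $i\mapsto2^{-r|i-k|}e_i$. The triangle inequality gives
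$$e_i\le2^{r|i-j|}e_j\qquad\text{for all }i.$$
The indices $j(k)$ are unbounded, since otherwise $e_k\le C2^{-rk}$. Along a sequence of them tending to infinity, set $h=2^{-j}$, $\kappa=e_j$ and $m=r+1$. Then
$$\|p_0\|_{h,m}\le C\sum_i2^{-m|i-j|}e_i\le C\kappa.$$

For each $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$, the family $\kappa^{-1}\zeta(-ih\partial)p_0$ is bounded in $L^2$. Every bounded family in $L^2$ has a semiclassical measure along a subsequence [16, Theorem 5.2]. A diagonal argument produces a profile $\mu$.

Take real cutoffs with $\chi=1$ near $\operatorname{supp}p_0$ and $\zeta=1$ on $\{\frac12\le|\xi|\le2\}$. The calculus gives
$$W_h(p_0;\chi^2\zeta^2)=\|\zeta(-ih\partial)p_0\|^2+o(\kappa^2)\ge(1+o(1))\kappa^2,$$
so $\mu\ne0$. In dimension one every geodesic covers $\mathbb R$. Hence every $\Gamma_x$ is nonempty, which gives H2.

*Preparation for (b)–(d).* Let $E_x(\xi)$ be the base point of $\Phi_1(x,\xi)$. The map $E_x$ is smooth, and it is onto by the Hopf–Rinow theorem. Call $y$ *full* if $\Gamma_y=\mathbb R^d\setminus\{0\}$. By flow invariance,
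$$\xi\ne0\ \text{ and }\ E_x(\xi)\text{ is full}\quad\Longrightarrow\quad\xi\in\Gamma_x.\tag{A.5}$$

Every atom of $p_0$ is full. Indeed, splitting at frequency $1/h$ gives $\|p_0\|_{h,m}\le Ch^{-d/2}$. The Riemann–Lebesgue lemma and dominated convergence give
$$(2\pi h)^dW_h(p_0;q)=\iiint e^{i(x-y)\cdot\xi/h}q\big(\tfrac{x+y}2,\xi\big)\,d\xi\,p_0(dx)\,p_0(dy)\to\sum_yp_0(\{y\})^2\int q(y,\xi)\,d\xi.$$

*Case (b).* Fix five atoms, and join any other point $x$ to each by a unit-speed minimizing geodesic. Suppose two initial covectors coincide. Then one atom is an interior point of a minimizing geodesic from another atom to $x$. The minimizing geodesic between these two atoms is therefore unique, and $x$ lies on its extension.

So, for $x$ outside finitely many smooth curves, the five unit covectors are distinct. They span at least three distinct lines, and they lie in $\Gamma_x$. A binary quadratic form that vanishes on three lines is zero.

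*Case (c).* Let $Z$ be the set of tuples $(\xi_1,\dots,\xi_J)$ on which some nonzero quadratic form vanishes. It is the zero set of a nonzero polynomial, namely a determinant of quadratic monomials. So $Z$ is null, and it contains all tuples with a zero entry.

The image of $Z$ under the smooth map $E_x\times\dots\times E_x$ is null. Exclude the union of these images over $x\in\mathbb Q^d$. For each rational $x$, any remaining configuration has a preimage outside $Z$, and (A.5) gives H2.

*Case (d).* Take $h=1/j!$, $\kappa=h^{k+1}$ and $m>\max(k+1,d/2)$. For $\lambda\ge1$ and $|\omega|=1$,
$$\|\chi e^{i\lambda\omega\cdot x}\|_{H^{\pm m}}\le C\lambda^{\pm m}.$$
Place $c\chi$ and the terms of index below $j$ in $u_1$, and the terms of index above $j$ in $u_2$. This gives
$$\big\|p_0-c\epsilon\kappa\,\chi\cos(\omega_j\cdot x/h)\big\|_{h,m}=o(\kappa),\qquad\|p_0\|_{h,m}=O(\kappa).$$
Along a subsequence with $\omega_j\to\omega$, we obtain the profile $\frac14c^2\epsilon^2\chi^2\,dx\otimes(\delta_\omega+\delta_{-\omega})$. Thus every point of $\{\chi>0\}$ is full. By (A.5), every $\Gamma_x$ contains a nonempty open set. ∎

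### A.4 Proof of the stability lemma

**Proof of Lemma 4.2.** *Step 1: the set $\mathcal O$.* It is open because $\mathbf G$ is smooth. Suppose $\mathbf G$ is singular on a nonempty open set. On a smaller open set $U$ it has constant rank, so its kernel has a smooth nonvanishing section $(c_\beta)$. The operator $\mathcal D=\sum_{|\beta|\le2}c_\beta\partial^\beta$ annihilates $p_t$ on $U$ for $t\in[T/2,T]$. By holomorphy it annihilates every $p_z$ there.

Let $j$ be the order of $\mathcal D$ and $i^jF\not\equiv0$ its principal symbol. Take $z$ as in Lemma 3.6, $q$ supported over $U$, and a corresponding cutoff $\chi\in C_c^\infty(U)$. By (A.2),
$$0=h^j\langle q^w\chi\mathcal Dp_z,p_z\rangle=i^jW_h(p_z;Fq)+o(\kappa^2).$$
Lemma 3.6 gives $F=0$, a contradiction. So $\mathcal O$ is dense.

For the estimate, put $w=p-\tilde p$. Its left side is bounded on $\Theta_*$, so it suffices to treat $\|w\|_{-r}\le\delta$ with $0<\delta\le1$. Call a quantity *small* if it is $O(\delta^{1-\epsilon})$ for every $\epsilon>0$, uniformly in $\tilde\theta$.

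On a bounded Lipschitz domain $U$, given $k$, $r'$ and $\epsilon$, there is $k'$ such that
$$\|u\|_{C^k(\overline U)}\le C\|u\|_{H^{-r'}(U)}^{1-\epsilon}\|u\|_{H^{k'}(U)}^\epsilon.\tag{A.6}$$
This follows from Sobolev embedding and interpolation on the whole space, using an extension operator that is bounded on all Sobolev spaces [22].

*Step 2: the derivative at time zero.* For real $f\in C_c^\infty(\Omega)$, put $g(t)=\langle w_t,f\rangle$. Fix $j\ge1$. Since the derivatives of $\langle p_t,f\rangle$ are $\langle p_t,\mathcal L^if\rangle$, we have $|g^{(j+1)}|\le C\|f\|_{C^{2j+2}}$ on $[0,T]$.

Choose $\eta\in C_c^\infty(0,T)$ with $\int t^i\eta\,dt=\mathbf 1_{\{i=1\}}$ for $0\le i\le j$. For $0<\tau\le1$, Taylor's formula gives
$$g'(0)=\tau^{-2}\int\eta(t/\tau)g(t)\,dt+O(\tau^j)\|f\|_{C^{2j+2}}.$$
The first term is at most $C\tau^{-r-2}\delta\|f\|_{C^r}$ in absolute value. Take $\tau=\delta^{1/(j+r+2)}$ and $r'=\max(r,2j+2)$. If $f$ vanishes near $S=\operatorname{supp}p_0$, we obtain
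$$\Big|\int f\,d\big(p_0*(\nu-\tilde\nu)\big)\Big|=|g'(0)|\le C\delta^{j/(j+r+2)}\|f\|_{C^{r'}}.\tag{A.7}$$
The measure here is supported in the compact set $S+\overline B_{R_0}\subset\Omega$. A fixed cutoff therefore extends this bound to all $f\in C_c^\infty(\mathbb R^d\setminus S)$.

*Step 3: the Lévy density.* Choose a unit vector $\omega$ such that $\omega\cdot x$ has a unique minimizer $x_1$ on $S$. Then $p_0=c_1\delta_{x_1}*(\delta_0-\gamma)$, where $\gamma$ is a finitely supported signed measure in a half-space $\{\omega\cdot y\ge c\}$ with $c>0$. Take an integer $I$ with $Ic>2R_0$, and put
$$\pi=c_1^{-1}\delta_{-x_1}*\sum_{i=0}^{I-1}\gamma^{*i}.$$
Since $\pi*p_0=\delta_0-\gamma^{*I}$, we have $\pi*p_0*(\nu-\tilde\nu)=\nu-\tilde\nu$ on $B_{R_0}$.

Let $f\in C_c^\infty(B_{R_0})$ vanish near the finite set $Z=S+\operatorname{supp}\pi$. Applying (A.7) to $\int f(\cdot+y)\,\pi(dy)$ gives the same bound for $\int f\,d(\nu-\tilde\nu)$.

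The radii of the points of $Z$ divide $(0,R_0)$ into finitely many open intervals $U$. For $f_0\in C_c^\infty(U)$ we have $\|f_0(|\cdot|)\|_{C^{r'}}\le C\|f_0\|_{C^{r'}}$. Near the origin this follows from $|f_0^{(i)}(\varrho)|\le\|f_0\|_{C^{r'}}\varrho^{r'-i}$. Hence $u(\varrho)=\varrho^{d-1}(\phi-\tilde\phi)(\varrho)$ satisfies
$$\|u\|_{H^{-r'-1}(U)}\le C\delta^{j/(j+r+2)}.$$
Since $j$ is arbitrary, (A.6) shows that $\|u\|_{C^{d-1}[0,R_0]}$ is small. By Taylor's formula at $0$, $\|\phi-\tilde\phi\|_{L^\infty}$ is small.

*Step 4: drift and diffusion.* By Lemma 2.1 and the equation, every derivative of $w$ is bounded on $[T/2,T]\times\overline\Omega$, uniformly in $\tilde\theta$. By (A.6), $w$ is small in $C^2([T/2,T]\times\overline\Omega)$. Subtracting the two equations gives
$$(\mathcal A-\tilde{\mathcal A})p_t=\partial_tw_t-\tilde{\mathcal P}w_t-(\mathcal J-\tilde{\mathcal J})p_t.$$
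On $\Omega_{R_0}$, the term $\tilde{\mathcal P}w_t$ involves only values of $w_t$ in $\Omega$. With Step 3, the right side is small uniformly on $[T/2,T]\times\Omega_{R_0}$.

Let $\mathbf c(x)$ be the coefficient vector of $\mathcal A-\tilde{\mathcal A}$. Then
$$\mathbf c(x)^\top\mathbf G(x)\,\mathbf c(x)=\int_{T/2}^T|(\mathcal A-\tilde{\mathcal A})p_t(x)|^2\,dt.$$
So $\mathbf c$ is small uniformly on each closed ball in $\mathcal O$. By (A.6), so is $\nabla\mathbf c$.

The second-order coefficient matrix of $\mathcal A$ is $\frac12a$, and its first-order coefficient is $\operatorname{div}a-b$. Hence $a-\tilde a$ and $b-\tilde b$ are small on each such ball. Finitely many of these balls cover $K$. ∎

## References

[1] L. Yang, F. Lu, T. Gao, W. Wei, J. Duan. Learning Lévy density via adaptive RKHS regression with bi-level optimization. arXiv:2512.23621.

[2] M. H. Neumann, M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 2009.

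[3] F. Comte, V. Genon-Catalot. Estimation for Lévy processes from high frequency data within a long time interval. *Ann. Statist.* 39, 2011.

[4] Y. Li, J. Duan. Nonlocal Kramers–Moyal formulas and data-driven discovery of stochastic dynamical systems with multiplicative Lévy noise. arXiv:2601.19223.

[5] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, E. Robeva. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770.

[6] N. D. Nguyen, V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.

[7] P. Yu, Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.

[8] C. O. Recke, N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.

[9] T. Ghosh, M. Salo, G. Uhlmann. The Calderón problem for the fractional Schrödinger equation. *Anal. PDE* 13, 2020.

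[10] T. Ghosh, A. Rüland, M. Salo, G. Uhlmann. Uniqueness and reconstruction for the fractional Calderón problem with a single measurement. *J. Funct. Anal.* 279, 2020.

[11] M. Cekić, Y.-H. Lin, A. Rüland. The Calderón problem for the fractional Schrödinger equation with drift. *Calc. Var. PDE* 59, 2020.

[12] Y.-H. Lin. Recovering stable kernels from exterior measurements. arXiv:2606.06427.

[13] D. Berger, R. L. Schilling. On the unique continuation principle for a class of translation invariant nonlocal operators. arXiv:2604.02357.

[14] A. Katchalov, Y. Kurylev, M. Lassas, N. Mandache. Equivalence of time-domain inverse problems and boundary spectral problems. *Inverse Problems* 20, 2004.

[15] P.-L. Lions, T. Paul. Sur les mesures de Wigner. *Rev. Mat. Iberoamericana* 9, 1993.

[16] M. Zworski. *Semiclassical Analysis*. AMS, 2012.

[17] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.

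[18] F. John. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience, 1955.

[19] V. V. Volchkov. *Integral Geometry and Convolution Equations*. Kluwer, 2003.

[20] T. Helin, M. Lassas, L. Oksanen. An inverse problem for the wave equation with one measurement and the pseudorandom source. *Anal. PDE* 5, 2012.

[21] T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[22] V. S. Rychkov. On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.* 60, 1999.
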